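# HUSH: Near-Optimal Sparsification of Temporal Networks for the Simultaneous Approximation of All Motif Counts

Claude

*Autonomous unpublished manuscript*

## Abstract

A single static template, such as a triangle, supports exponentially many temporal motifs with $\ell$ edges, and exploratory analyses need the counts of all of them. We study how much of a temporal network must be retained to approximate every such count with relative error. Let $N$ be the number of pairs, formed by a copy of the template and a time slot, that can host a motif instance. We propose HUSH, a deterministic algorithm that keeps and reweights $N\varepsilon^{-1}2^{O(\log^2(\ell\log m))}$ of the $m$ temporal edges, and preserves every count, however small, within a factor $1\pm\varepsilon$. We then prove that, for every template with at least two edges, any summary with constant relative error needs $N\,2^{\Omega((\log\ell/\log^*\ell)^2)}$ bits in the worst case. The space needed for simultaneous approximation is therefore quasi-polynomial in $\ell$: exponential size is unnecessary, and polynomial size is impossible. Both bounds are unconditional, and both also hold for sketching all subsequence counts of a string.

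## 1 Introduction

Counts of small subgraphs are among the most widely used descriptors of networks [10]. When interactions carry timestamps, the corresponding descriptors are the counts of *temporal motifs* [12]. A temporal motif prescribes a sequence of $\ell$ directed edges, which must occur in order and within time $\delta$.

Ordering the edges makes motifs numerous. The triangle gives 8 motifs for $\ell=3$, 96 for $\ell=4$, 800 for $\ell=5$, and $2^{\Theta(\ell)}$ in general. Sarpe and Vandin [13] therefore posed the problem of approximating, at once and with relative error, the counts of all motifs with a given static template. Their algorithm odeN samples static edges and scans all temporal edges on the copies of the template around them. They ask for better sampling distributions and smaller samples.

Behind both requests lies a more basic question: *how much of the network does a simultaneous approximation need?* There are two evident answers. One can keep all $m$ temporal edges, or one can keep separate information for each of the $2^{\Theta(\ell)}$ motifs. To our knowledge nothing substantially better was known, even for one copy of the template observed for time $\delta$. The difficulty is the relative error. Counts range from $0$ to $\binom m\ell$, and each rare motif may depend on the exact order of a few edges in a different part of the timeline.

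In this paper we answer the question up to a factor $O((\log^*\ell)^2)$ in the exponent. Cut time into slots of length $\delta$, and let $N$ be the number of pairs (copy of the template, slot) that can host an instance. Our contributions are the following.

- We propose HUSH, a deterministic algorithm that outputs a weighted subnetwork with $N\varepsilon^{-1}2^{O(\log^2(\ell\log m))}$ temporal edges. It preserves the count of every motif within $1\pm\varepsilon$, on every copy and in every slot (Theorem 4.5). HUSH never examines a motif.
- We prove that for every template with at least two edges, any summary needs $N2^{\Omega((\log\ell/\log^*\ell)^2)}$ bits, even if it is randomized and answers only one query (Theorem 5.3). On the same networks HUSH keeps $N2^{O(\log^2\ell)}$ edges.
- We locate the motif length at which compression breaks down. For $N=1$ and constant $\varepsilon$, keeping $m^{o(1)}$ edges suffices when $\ell=2^{o(\sqrt{\log m})}$, while $m^{\Omega(1)}$ bits are necessary when $\ell=\lceil 2^{\sqrt{\log m}\,\log^*m}\rceil$.
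- We obtain a one-pass sketch of quasi-polynomial size for all subsequence counts of a string, with constant amortized time per letter (Corollary 4.6).

These results are asymptotic, and their constants are large. They reduce a network when its copies of the template carry many temporal edges per slot. The lower bound shows that the factor $N$ cannot be avoided.

## 2 Preliminaries

We first recall the setting of [12, 13].

**Definition 2.1.** A *temporal network* $T=(V,E)$ has $m$ temporal edges $(u,v,t)$, with $u\ne v$ and $t\in\mathbb R^+$. We call $(u,v)$ the *arc* of the edge, and assume that timestamps are distinct. The simple graph $G_T$ is obtained by forgetting directions and timestamps.

**Definition 2.2.** A *temporal motif* $M$ is a sequence of $\ell$ arcs, up to renaming of the nodes. A *$\delta$-instance* of $M$ is a sequence of temporal edges with timestamps $t_1<\dots<t_\ell\le t_1+\delta$ whose arcs form $M$. The number of $\delta$-instances is $C_M$. For a connected simple graph $H=(V_H,E_H)$, the *template*, $\mathcal M(H,\ell)$ is the set of motifs with $\ell$ arcs whose underlying simple graph is isomorphic to $H$.

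**Definition 2.3.** *Slot* $j$ is the interval $[j\delta,(j+1)\delta)$. Let $h\subseteq G_T$ be a copy of $H$. The pair $(h,j)$ is *active* if $h$ carries a temporal edge in slot $j$, and every edge of $h$ carries one in slot $j$ or $j+1$. The number of active pairs is $N$.

Each instance of $M\in\mathcal M(H,\ell)$ belongs to exactly one active pair, given by its static projection and the slot of its first edge. We write $C_M(h,j)$ for the number of instances belonging to $(h,j)$.

Note that $N$ depends only on the static snapshots of the slots, and not on how often an edge repeats within a slot. If $G_T$ has bounded degree, then $N$ is at most linear in the total size of the snapshots.

Given weights $\omega:E\to\mathbb Z_{\ge0}$, the *weighted counts* $\hat C_M$ and $\hat C_M(h,j)$ count each instance with the product of the weights of its edges. Edges of weight zero can be discarded.

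**Problem 1 (Motif template sparsification).** Given $T,H,\ell,\delta$ and $\varepsilon\in(0,1)$, find weights with few nonzero values such that $|\hat C_M-C_M|\le\varepsilon C_M$ for all $M\in\mathcal M(H,\ell)$.

We will work mostly with words. An *embedding* of $x$ in $w$ is an increasing sequence of positions of $w$ that spells $x$, and $\binom wx$ is the number of embeddings. For fixed $w$, let $P_x(t)$ be the number of embeddings within the first $t$ positions. It equals 1 for the empty word. For an interval of positions $I=(s,t]$, let $|I|_a$ be the number of occurrences of the letter $a$ in $I$. A *factor* of a word is a contiguous part of it.

Throughout, $H$ and all alphabets are fixed, and hidden constants may depend on them. We assume $\ell\ge2$ and $m\ge4$. Logarithms are binary, and $\log^*$ is the iterated logarithm.

## 3 Related Works

Paranjape et al. [12] count all motifs on one static copy by a dynamic program with $2^{\Theta(\ell)}$ counters. The sampling algorithms of [8, 14, 16] estimate one motif at a time. odeN [13] shares a sample among all of $\mathcal M(H,\ell)$, but it retains every temporal edge of each sampled copy and runs the dynamic program on them. Madathil, Meeks and Roth [9] study the parameterized complexity of counting temporal patterns. None of these works gives a summary of a copy whose size is subexponential in $\ell$ and sublinear in its number of temporal edges.

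The closest results concern the *presence* of subsequences, a subject going back to Simon [15]. Karandikar, Kufleitner and Schnoebelen [5] showed that, over $\kappa$ letters, the set of subsequences of length at most $\ell$ of a word carries $\Theta(\ell^{\kappa-1}\log\ell)$ bits. Bringmann and Ray Chaudhury [2] gave a one-pass sketch of this size, with deterministic and randomized lower bounds. Our results are the counting counterpart, and they show that approximate counts need superpolynomially more space than presence. Cohen Sidon and Ron [3] use the letter counts of a few prefixes to estimate the distance from subsequence-freeness, with additive error.

We use several known ideas. Cutting a sequence where a monotone quantity grows by a factor $1+\xi$ is the basis of exponential and smooth histograms [1, 4]. Applied to each pattern separately, it needs $2^{\Theta(\ell)}\log m$ cuts, and our task is to show that far fewer cuts serve all patterns together. Moving a suffix into earlier factors that contain all its letters is the key step of [2, 5], and Lemma 4.3 is a weighted, multiscale version of that step.

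Our lower bound follows [2] in storing bits at the leaves of a tree and reducing from the Index problem. There each level of the tree consumes a new letter, whereas we reuse three letters on an unbounded number of levels. The iterated subset encoding in Lemma 5.1 is in the spirit of Linial's colour reduction [7].

## 4 HUSH

We give an overview of HUSH in Section 4.1 and describe it in Section 4.2. Section 4.3 bounds its running time, and Section 4.4 states its guarantees.

### 4.1 Overview of HUSH

The algorithm rests on the following notion.

**Definition.** An interval $(s,t]$ of a word is *$\xi$-quiet* if $P_x(t)\le(1+\xi)P_x(s)$ for every word $x$ with $|x|\le\ell$.

The order of the letters inside a quiet interval has little effect on any count. HUSH therefore proceeds as follows: i) it turns each active pair into a word, in a way that removes the duration constraint; ii) it partitions each word into quiet intervals and single positions; iii) it replaces the equal letters of each part by weighted representatives.

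Quietness consists of exponentially many conditions. The main point of the analysis is that a constant fraction of any sufficiently long list of disjoint intervals satisfies all of them. A quasi-polynomial length is enough, and the quiet intervals can be recognized from letter counts alone.

### 4.2 Algorithm Description

**Folding.** Let $(h,j)$ be active. A temporal edge on $h$ with arc $e$ and timestamp $t$ gives the letter $e$ at time $t$ if it lies in slot $j$. It gives a new letter $e'$ at time $t-\delta$ if it lies in slot $j+1$. Sorting these letters by time, with primed letters first in case of ties, gives the *folded word* $w_{h,j}$. Its alphabet has size $\kappa=4|E_H|$.

**Parameters.** For words of length at most $m$ over $\kappa$ letters, set
$$\xi=\frac{\varepsilon}{2\ell},\qquad R=2(2\ell)^8,\qquad \tau=(\lceil\log m\rceil+2)^\kappa,$$
$$d=2\big\lceil\kappa(1+\log\ell)+2\log(\ell\log m)+1\big\rceil,\qquad Q=2dR\tau,$$
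$$g=\lceil4\kappa/\xi\rceil,\qquad B=gQ^d=\varepsilon^{-1}2^{O(\log^2(\ell\log m))}.$$
The *type* of an interval $I$ is the vector of the bit lengths of the numbers $|I|_a$, where $0$ has length $0$. There are at most $\tau$ types. If $I$ and $I'$ have the same type, then $|I'|_a\ge|I|_a/2$ for all $a$.

**Subroutine `Certify`.** The input is a list of $B$ disjoint nonempty intervals, from left to right.

1. Split the list into $Q^d$ groups of $g$ consecutive intervals, and make the groups the leaves of a complete $Q$-ary tree of depth $d$. Identify each node with the smallest interval containing all input intervals below it.
2. Call a non-root node *common* if at least $R$ of its left siblings have its type. Call a leaf *certified* if it is common and so are all its non-root ancestors.
3. Return every input interval $I$ that lies in a certified leaf $J$ and satisfies $|I|_a\le(\xi/2)|J|_a$ for all $a$.

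**Algorithm 1: HUSH.**

1. For each arc and slot, list its temporal edges in order of time.
2. For each active pair, partition $w_{h,j}$. Start with the whole word as one *open* interval, and repeat the following round until no interval is open:
   - close the open intervals of length 1;
   - while at least $B$ intervals are open, run `Certify` on $B$ of them and close those returned;
   - split each remaining open interval into two open halves.
3. Each folded word is a merge of at most $\kappa$ lists, so its partition cuts these lists. Apply the cuts of all active pairs, and call the resulting pieces of the lists *cells*. Discard the lists used by no active pair.
4. Give the first edge of each cell the size of the cell as its weight. Give all other edges weight zero.

### 4.3 Time Complexity

We take the list of active pairs as given. Producing it is a static enumeration problem on each two consecutive slots. Worst-case optimal joins [11] solve it in total time $O(m^{\rho(H)}\log m)$, where $\rho(H)$ is the fractional edge cover number.

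Step 1 takes $O(m\log m)$ time. In step 2 there are $O(\log m)$ rounds for each pair. Each round splits fewer than $B$ intervals, so the final partition has $O(B\log m)$ parts. A round starts with fewer than $2B$ open intervals, and each call to `Certify` closes at least $B/4$ of them (Lemma 4.4). Hence a round makes at most four calls.

A call takes $O(B)$ operations, given the letter counts of the prefixes ending at the endpoints of its intervals. Each such count is found in $O(\log^2m)$ time by binary search in the $\kappa$ sorted lists, so the folded words are never written down. Steps 3 and 4 mark the cuts and scan the lists once. The total time is $O(m\log m+NB\log^3m)$, which contains no term exponential in $\ell$.

### 4.4 Theoretical Guarantees

The proofs of this section and the next are in Appendix A. We first express motif counts as subsequence counts.

**Lemma 4.1.** For every active pair $(h,j)$ and $M\in\mathcal M(H,\ell)$,
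$$C_M(h,j)=\sum_{(e_1,\dots,e_\ell)}\ \sum_{i=1}^{\ell}\binom{w_{h,j}}{e'_{i+1}\cdots e'_\ell\,e_1\cdots e_i},$$
where the outer sum is over the sequences of arcs of $h$ that form $M$. The same identity holds for weighted counts.

The next lemma explains why quiet intervals can be compressed. Its error does not depend on the number of parts.

**Lemma 4.2.** Partition $w$ into $\xi$-quiet intervals and single positions. Give the positions nonnegative weights such that, in each part $I$, the occurrences of each letter $a$ have total weight $|I|_a$. Then, for $|x|\le\ell$, the weighted number of embeddings of $x$ lies between $(1+\xi)^{-|x|}\binom wx$ and $(1+\xi)^{|x|}\binom wx$.

The central step is that quiet intervals are abundant in every word.

**Lemma 4.3.** In `Certify`, at least half of the leaves are certified, and every certified leaf is $1$-quiet.

**Lemma 4.4.** `Certify` returns at least $B/4$ intervals, and all of them are $\xi$-quiet.

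Combining these lemmas gives our first main result.

**Theorem 4.5.** For every $T,\ell,\delta$ and $\varepsilon\in(0,1)$, HUSH gives nonzero weight to at most
$$N\,\varepsilon^{-1}\,2^{O(\log^2(\ell\log m))}$$
temporal edges. For every $M\in\mathcal M(H,\ell)$ and every active pair,
$$|\hat C_M(h,j)-C_M(h,j)|\le\varepsilon\,C_M(h,j).$$
In particular, HUSH solves Problem 1.

Since the guarantee holds pair by pair, every nonnegative combination of the local counts is preserved too. This covers the counts around a node or a static edge, and the estimator of odeN. For a single word the partition can be built online.

**Corollary 4.6.** A deterministic one-pass algorithm reads a word $w$ of length at most $m$ and outputs a weighted subsequence of length $\varepsilon^{-1}2^{O(\log^2(\ell\log m))}$ that preserves $\binom wx$ within $1\pm\varepsilon$ for all $|x|\le\ell$. Its memory obeys the same bound, and it performs $O(1)$ amortized operations per letter.

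## 5 Lower Bound

We now show that the quasi-polynomial factor is inherent. We store bits at the leaves of a tree, and read each bit with a pattern that spells the path to its leaf. Patterns with a wrong path will still have embeddings, but far fewer.

### 5.1 Separated Words

A family of words is *$\Gamma$-separated* if no member is a subsequence of a concatenation of at most $\Gamma$ other members, with repetitions allowed.

**Lemma 5.1.** For every $q\ge8$ there is a $q$-separated family of $q$ binary words of a common length $q^{O(\log^*q)}$.

### 5.2 Keys and Locks

Fix an integer $D\ge1$, and let $K=100^D$ and $A=K^{18}$. Apply Lemma 5.1 with $q=K^3$, and substitute $\mathtt{ac}$ for $0$ and $\mathtt{bc}$ for $1$. The resulting *codewords* have a common length $Y=K^{O(\log^*K)}$.

For each level $p\in[D]$ and each $i\in[K]$ we define an opening *key* $o_{p,i}$ and a closing key $f_{p,i}$. Each is a codeword repeated $100^pK^2$ times, and the $2DK$ keys use different codewords. A key of level $p$ has length
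$$\ell_p=100^pK^2Y\le K^3Y,$$
and its adjacent letters are distinct. The *lock* $\bar x$ of a key $x$ of level $p$ replaces each letter of $x$ by a run of $A^p$ copies.

Consider the complete $K$-ary tree of depth $D$, with a bit $\beta_v$ at each leaf $v$. The word of a leaf is $\mathtt d$ if $\beta_v=1$, and is empty otherwise. If a node has height $p$ and its children have words $W^{(1)},\dots,W^{(K)}$, its word is
$$\bar o_{p,1}W^{(1)}\bar f_{p,1}\ \ \bar o_{p,2}W^{(2)}\bar f_{p,2}\ \cdots\ \bar o_{p,K}W^{(K)}\bar f_{p,K}.$$
By induction this word has length at most $3K\ell_pA^p$. Let $W(\beta)$ be the word of the root. For the leaf $v$ reached through the children $i_D,\dots,i_1$, put
$$u_v=o_{D,i_D}\cdots o_{1,i_1}\ \mathtt d\ f_{1,i_1}\cdots f_{D,i_D},\qquad \Psi=\prod_{p=1}^DA^{2p\ell_p}.$$

**Lemma 5.2.** If $\beta_v=1$ then $\binom{W(\beta)}{u_v}\ge\Psi$. If $\beta_v=0$ then $\binom{W(\beta)}{u_v}\le\Psi/100$.

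Thus a word of length $2^{O(D^2)}$ stores $100^{D^2}$ bits, each readable from an approximate count of a pattern of length $K^{O(\log^*K)}$. This already shows that Corollary 4.6 is nearly optimal over four letters.

### 5.3 Temporal Networks

A *summary* is a possibly randomized encoding of a network as a bit string. We require that, for each fixed $M\in\mathcal M(H,\ell)$, the count $C_M$ can be estimated from the encoding with relative error $1/2$ and probability at least $2/3$. Running time is unrestricted.

**Theorem 5.3.** Let $H$ have at least two edges. There is a constant $c>0$ such that the following holds for all sufficiently large $\ell$, all $1\le N\le2^{\ell/4}$, and all $S$ with
$$1\le\log S\le c\,(\log\ell/\log^*\ell)^2.$$
Every summary for the networks with $N$ active pairs and at most $N\ell^2S^{1/c}$ temporal edges has $\Omega(NS)$ bits in the worst case.

The hard networks have integer timestamps at most $m$. A weighted subnetwork with weights at most $m$ is then described by $O(\log m)$ bits per edge, so it needs $\Omega(NS/\log m)$ edges.

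For the largest admissible $S$ we have $\log m=O(\ell)$. Theorems 4.5 and 5.3 then place the optimal size, for $\varepsilon=1/2$, between
$$N\,2^{\Omega((\log\ell/\log^*\ell)^2)}\qquad\text{and}\qquad N\,2^{O(\log^2\ell)}.$$
Taking instead $N=1$, $\ell=\lceil2^{\sqrt{\log m}\,\log^*m}\rceil$ and $S=m^{c/2}$ gives the bound $m^{\Omega(1)}$ stated in the introduction.

## 6 Conclusions

We showed that the exponentially many motif counts of a template can all be preserved, with relative error, by quasi-polynomially many temporal edges per active pair. HUSH finds these edges deterministically from letter counts. No summary of any kind achieves a polynomial bound when the template has at least two edges.

Three questions remain open. The first is to close the gap of $(\log^*\ell)^2$ in the exponent; words of polynomial length in Lemma 5.1 would close it. The second is the single-edge template, to which Theorem 4.5 applies but Theorem 5.3 does not. The third is whether a less conservative test for quietness makes the approach practical for small $\ell$.

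## References

[1] V. Braverman and R. Ostrovsky. Smooth histograms for sliding windows. FOCS 2007.

[2] K. Bringmann and B. Ray Chaudhury. Sketching, streaming, and fine-grained complexity of (weighted) LCS. FSTTCS 2018.

[3] O. Cohen Sidon and D. Ron. Sample-based distance-approximation for subsequence-freeness. arXiv:2305.01358, 2023.

[4] M. Datar, A. Gionis, P. Indyk, and R. Motwani. Maintaining stream statistics over sliding windows. SIAM J. Comput., 2002.

[5] P. Karandikar, M. Kufleitner, and Ph. Schnoebelen. On the index of Simon's congruence for piecewise testability. Inf. Process. Lett., 2015.

[6] I. Kremer, N. Nisan, and D. Ron. On randomized one-round communication complexity. Comput. Complexity, 1999.

[7] N. Linial. Locality in distributed graph algorithms. SIAM J. Comput., 1992.

[8] P. Liu, A. R. Benson, and M. Charikar. Sampling methods for counting temporal motifs. WSDM 2019.

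[9] J. Madathil, K. Meeks, and M. Roth. The parameterised complexity of temporal motif counting, and a Lovász-style isomorphism theorem. arXiv:2607.08614, 2026.

[10] R. Milo, S. Shen-Orr, S. Itzkovitz, N. Kashtan, D. Chklovskii, and U. Alon. Network motifs: simple building blocks of complex networks. Science, 2002.

[11] H. Q. Ngo, E. Porat, C. Ré, and A. Rudra. Worst-case optimal join algorithms. J. ACM, 2018.

[12] A. Paranjape, A. R. Benson, and J. Leskovec. Motifs in temporal networks. WSDM 2017.

[13] I. Sarpe and F. Vandin. odeN: simultaneous approximation of multiple motif counts in large temporal networks. CIKM 2021.

[14] I. Sarpe and F. Vandin. PRESTO: simple and scalable sampling techniques for the rigorous approximation of temporal motif counts. SDM 2021.

[15] I. Simon. Piecewise testable events. 2nd GI Conference on Automata Theory and Formal Languages, 1975.

[16] J. Wang, Y. Wang, W. Jiang, Y. Li, and K.-L. Tan. Efficient sampling algorithms for approximate temporal motif counting. CIKM 2020.

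## A Proofs

### Proof of Lemma 4.1

An instance belonging to $(h,j)$ has its first $i\ge1$ edges in slot $j$ and the others in slot $j+1$. If $i=\ell$, the duration constraint holds automatically. If $i<\ell$, then $t_i<t_{i+1}$ holds automatically, and the remaining order and duration constraints read
$$t_{i+1}-\delta<\dots<t_\ell-\delta\le t_1<\dots<t_i.$$
In both cases the constraints say exactly that the edges form an embedding of $e'_{i+1}\cdots e'_\ell e_1\cdots e_i$ in $w_{h,j}$. This bijection preserves the set of temporal edges used, and hence the weight. ∎

### Proof of Lemma 4.2

Let $\hat P_x$ be the weighted version of $P_x$. We prove by induction on $|x|$ that
$$(1+\xi)^{-|x|}P_x(t)\le\hat P_x(t)\le(1+\xi)^{|x|}P_x(t)$$
at every boundary $t$ of the partition. This is clear for the empty word. For a letter $a$,
$$P_{xa}(t)=\sum_{i\le t,\ w_i=a}P_x(i-1),\qquad \hat P_{xa}(t)=\sum_{i\le t,\ w_i=a}\omega(i)\hat P_x(i-1).$$
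We compare the contributions of one part $I=(s,s']$ to the two sums.

If $I$ is a single position, its weight is 1 and the induction hypothesis at $s$ applies directly. If $I$ is quiet, then monotonicity and the hypothesis at $s$ and $s'$ give, for $i\in I$,
$$P_x(s)\le P_x(i-1)\le(1+\xi)P_x(s),$$
$$(1+\xi)^{-|x|}P_x(s)\le\hat P_x(i-1)\le(1+\xi)^{|x|+1}P_x(s).$$
The occurrences of $a$ in $I$ have total weight $|I|_a$. So the two contributions are within a factor $(1+\xi)^{|x|+1}$ of each other. Summing over the parts completes the induction. ∎

### Proof of Lemma 4.3

An internal node has at most $R\tau$ children that are not common. At each of the $d$ non-root heights, such nodes therefore cover at most a fraction $R\tau/Q=1/(2d)$ of the leaves. Hence at least half of the leaves are certified.

Let $J_0=(s,t]$ be a certified leaf. Let $J_0\subset J_1\subset\dots\subset J_d$ be its path to the root, and write $J_j=(s_j,t_j]$. Fix a nonempty word $x$ with $|x|\le\ell$. The difference $P_x(t)-P_x(s)$ counts the embeddings whose last letter lies in $J_0$. We must show that it is at most $P_x(s)$.

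*Profiles.* In such an embedding, the letters lying in $J_j$ form a suffix of $x$ of some length $k_j\in[1,\ell]$. There are at most $\ell^{d+1}$ profiles $(k_0,\dots,k_d)$. Fix a profile realized by $Z>0$ embeddings.

For each index $i$ among the last $k_d$ indices of $x$, the profile determines the least $j$ such that $x_i$ is placed in $J_j$. Call it $\lambda_i$. Let $k_j(a)$ be the number of indices with $\lambda_i\le j$ and $x_i=a$. Put $\theta_j(a)=\log|J_j|_a$, which lies in $[0,\log m]$ whenever $k_j(a)>0$. Define the potential
$$\Phi_j=\sum_{i:\ \lambda_i\le j}\big(\theta_j(x_i)-\theta_{\lambda_i}(x_i)\big).$$
It satisfies $\Phi_0=0$ and
$$\Phi_{j+1}-\Phi_j=\sum_{a:\ k_j(a)>0}k_j(a)\big(\theta_{j+1}(a)-\theta_j(a)\big).\tag{1}$$
For $j<d$ the node $J_j$ is common, so $|J_{j+1}|_a\ge(R/2)|J_j|_a$ for all $a$. Since $k_j\ge1$, each increment (1) is at least $\log(R/2)=8\log(2\ell)$. Therefore
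$$8j\log(2\ell)\le\Phi_j\le\ell\log m.\tag{2}$$

*A scale of slow growth.* For each letter $a$, at most $1+\log\ell$ indices $j$ satisfy $k_{j+1}(a)>2k_j(a)$. By (2), at most $2\log(\ell\log m)$ indices $j\ge1$ satisfy $\Phi_{j+1}>\frac32\Phi_j$. Together these are fewer than $d/2$ indices. So there is $j$ with $d/2\le j<d$ such that
$$k_{j+1}(a)\le2k_j(a)\ \text{ for all }a,\qquad \Phi_{j+1}\le\tfrac32\Phi_j.\tag{3}$$
In particular, every letter $x_i$ with $\lambda_i\le j+1$ has $k_j(x_i)>0$, and so occurs in $J_j$.

*Moving the suffix to the left.* Let $x'$ be $x$ without its last $k_{j+1}$ letters. Ignoring the order of those letters gives
$$Z\le P_{x'}(s_{j+1})\prod_{i:\ \lambda_i\le j+1}|J_{\lambda_i}|_{x_i}.\tag{4}$$
On the other hand, fix $R$ left siblings of $J_j$ that have its type. They all lie in $(s_{j+1},s]$. Embed $x'$ in the first $s_{j+1}$ positions, choose $k_{j+1}$ of these siblings, and place the remaining letters in them, one in each and in order. All the resulting embeddings are distinct. Since $R\ge2\ell$, we have $\binom R{k_{j+1}}\ge2^{k_{j+1}}$, and thus
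$$P_x(s)\ge P_{x'}(s_{j+1})\binom R{k_{j+1}}\prod_{i:\ \lambda_i\le j+1}\frac{|J_j|_{x_i}}2\ \ge\ P_{x'}(s_{j+1})\prod_{i:\ \lambda_i\le j+1}|J_j|_{x_i}.\tag{5}$$
Dividing (5) by (4), and then using (1), (3) and (2), we get
$$\begin{aligned}\log\frac{P_x(s)}Z&\ge\Phi_j-\sum_{a:\ k_j(a)>0}\big(k_{j+1}(a)-k_j(a)\big)\big(\theta_{j+1}(a)-\theta_j(a)\big)\\&\ge\Phi_j-(\Phi_{j+1}-\Phi_j)\ \ge\ \Phi_j/2\ \ge\ 2d\log(2\ell).\end{aligned}$$
Summing over the profiles,
$$P_x(t)-P_x(s)\le\ell^{d+1}(2\ell)^{-2d}P_x(s)\le P_x(s).\qquad∎$$

### Proof of Lemma 4.4

Let $J=(s,t]$ be a certified leaf. For each letter $a$, at most $2/\xi$ of its $g$ input intervals have $|I|_a>(\xi/2)|J|_a$. Hence at least $g-2\kappa/\xi\ge g/2$ of them are returned. By Lemma 4.3, at least $B/4$ intervals are returned in total.

Let $I=(s',t']\subseteq J$ be returned, and let $|xa|\le\ell$. Using twice that $J$ is $1$-quiet,
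$$\begin{aligned}P_{xa}(t')-P_{xa}(s')&\le|I|_aP_x(t)\le\xi|J|_aP_x(s)\\&\le\xi\big(P_{xa}(t)-P_{xa}(s)\big)\le\xi P_{xa}(s)\le\xi P_{xa}(s').\end{aligned}$$
So $I$ is $\xi$-quiet. ∎

### Proof of Theorem 4.5

By Lemma 4.4, step 2 partitions each folded word into $\xi$-quiet intervals and single positions. The occurrences of one letter in one part form a union of cells, so their total weight equals their number. Lemma 4.2 therefore applies to every folded word. Since $(1+\xi)^\ell\le\mathrm e^{\varepsilon/2}\le1+\varepsilon$, each term in Lemma 4.1 is preserved within $1\pm\varepsilon$, and so is their sum.

A common refinement of interval partitions has at most as many parts as the partitions have together. By Section 4.3, each active pair cuts at most $\kappa$ lists into $O(B\log m)$ pieces each. There are thus $O(NB\log m)$ cells, and the factor $\log m$ is absorbed in the stated bound. ∎

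### Proof of Corollary 4.6

Maintain a partition of the prefix read so far into quiet intervals and single positions. For each part, store the number of occurrences and the first position of every letter. Append each new letter as a single position.

When there are $2B$ parts, join them tentatively in $B$ consecutive pairs, run `Certify`, and merge the pairs returned. Whether an interval is quiet does not depend on later letters, so the invariant is maintained. A call costs $O(B)$ operations and removes at least $B/4$ parts, which gives the amortized bound.

At the end, output the first occurrence of each letter $a$ in each part $I$, with weight $|I|_a$. Lemma 4.2 gives the approximation. ∎

### Proof of Lemma 5.1

*Six words.* Given $\Gamma$, let $\mu=2\Gamma$ and
$$z_i=\big(0^{\mu^i}1^{\mu^{5-i}}\big)^\mu,\qquad i=0,\dots,5.$$
If $j<i$ then $z_j$ has at most $\mu^i$ zeros, and if $j>i$ it has at most $\mu^{5-i}$ ones. So $z_j$ can hold at most one full period of $z_i$. In a concatenation of at most $\Gamma$ words other than $z_i$, at most $\Gamma$ periods fit inside single words, and at most $\Gamma-1$ cross a boundary. This is fewer than $\mu$, so the family is $\Gamma$-separated. It consists of three pairs with $|z_i|=|z_{5-i}|\le2\mu^6$.

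*Enlarging a family.* Suppose an $s\Gamma$-separated family consists of $s$ pairs $(z_{i,0},z_{i,1})$, with equal lengths within each pair. For $\sigma\in\{0,1\}^s$ put
$$y_\sigma=(z_{1,\sigma_1}\cdots z_{s,\sigma_s})^\Gamma.$$
These $2^s$ words have equal length. If $\sigma'_i\ne\sigma_i$, then $y_{\sigma'}$ is a concatenation of $s\Gamma$ members other than $z_{i,\sigma_i}$, so it holds no full period of $y_\sigma$. In a concatenation of at most $\Gamma$ words other than $y_\sigma$, each of the $\Gamma$ periods would have to cross a different boundary. There are at most $\Gamma-1$ boundaries, so the new family is $\Gamma$-separated.

*Iteration.* Let $s_1=3$ and $s_{i+1}=2^{s_i-1}$, giving $3,4,8,128,\dots$ Let $r$ be least with $2^{s_r}\ge q$. Then $r=O(\log^*q)$ and $s_r\le q$. Also $s_1\cdots s_r\le s_r^3$: this holds for $r\le2$, and $s_i^3\le s_{i+1}^2$ for $i\ge2$.

Put $\Gamma_r=q$ and $\Gamma_{i-1}=s_i\Gamma_i$, so that $\Gamma_0\le q^4$. Start with the six $\Gamma_0$-separated words and enlarge $r$ times, pairing the words arbitrarily after each step. Step $i$ gives a $\Gamma_i$-separated family and multiplies the maximum length by at most $s_i\Gamma_i\le q^4$. Any $q$ words of the final family are as required. ∎

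### Proof of Lemma 5.2

Each key of $u_v$ has an occurrence of its lock on the path to $v$, which we call its *home*. If $\beta_v=1$, place $\mathtt d$ at the leaf and the $i$-th letter of each key anywhere in the $i$-th run of its home. This gives $\Psi$ embeddings.

For the upper bound we use one consequence of separation.

> (∗) A factor of a key that embeds in the lock of a different key has length less than $2Y$.

Indeed, a factor of length $2Y$ contains a whole codeword $y$. Adjacent letters of $y$ differ, so they fall in different runs of the lock. Then $y$ is a subsequence of at most $K^3$ copies of another codeword. Deleting the letters $\mathtt c$ contradicts Lemma 5.1.

For $p\in[D]$, let $F_p$ be the factor of $W(\beta)$ that starts with the home of $o_{p,i_p}$ and ends with the home of $f_{p,i_p}$. Let $F_{D+1}=W(\beta)$. For $j\in[D]$,
$$|F_{j+1}|\le200\,\ell_jA^{j+1}+3K\ell_jA^j\le3K^2\ell_jA^{j+1}.\tag{6}$$

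*Embeddings of one key.* Let $x$ be a key of $u_v$ of level $j$, and consider its embeddings in $F_{j+1}$. Call a position of $F_{j+1}$ outside the home of $x$ *high* if it lies in a lock of level $j$ or $j+1$, and *low* otherwise.

The high positions lie in at most $2K+1$ locks, all of keys other than $x$. By (∗), at most $\gamma=6KY$ letters of $x$ are placed on them. The low positions lie in the words of $K$ nodes of height $j-1$, so there are at most $3K^2\ell_jA^{j-1}$ of them.

An embedding is determined by its set of positions, and the letters at home occupy distinct runs. Consider the embeddings with $\mu$ letters away from home, $\nu$ of which are high. Their number is at most
$$\binom{\ell_j}\mu A^{j(\ell_j-\mu)}\binom{3K^2\ell_jA^{j+1}}\nu\binom{3K^2\ell_jA^{j-1}}{\mu-\nu}.$$
Apply $\binom ni\le n^i/i!\le\mathrm e^Y(n/Y)^i$ to the three binomials. With $\ell_j/Y\le K^3$ and $3K^8\le A^{1/2}$, the number is at most
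$$\mathrm e^{3Y}(3K^8)^\mu A^{j\ell_j+2\nu-\mu}\le\mathrm e^{3Y}A^{j\ell_j+2\gamma-\mu/2}.$$
Now sum over $\nu\le\gamma$ and over $\mu$, and use $2(\gamma+1)\mathrm e^{3Y}\le A^\gamma$. This gives two bounds.

- **(a)** The key $x$ has at most $A^{j\ell_j+3\gamma}$ embeddings in $F_{j+1}$.
- **(b)** At most $A^{j\ell_j+3\gamma-\ell_j/2}$ of them have no letter at home.

*Embeddings of $u_v$.* Let $\beta_v=0$, and say that a key is *lost* in an embedding if none of its letters is at home. If neither key of level 1 were lost, then $\mathtt d$ would be placed in $F_1$, which contains no $\mathtt d$. So every embedding has a lost key.

Fix a key $x$ of $u_v$, of level $p$. We count the embeddings in which $x$ is lost and no key of a higher level is lost. For every $j\ge p$, all keys of level at most $j$ are then placed in $F_{j+1}$. This is trivial for $j=D$. For $j<D$ it holds because both keys of level $j+1$ have a letter at home.

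Thus (b) applies to $x$, and (a) applies to the other keys of level at least $p$. A key of level $j<p$ lies in $F_{p+1}$. By (6) and $\ell_p/\ell_j\le K$, it has at most
$$\big(\mathrm e|F_{p+1}|/\ell_j\big)^{\ell_j}\le\big(3\mathrm eK^3A^{p+1}\big)^{\ell_j}\le A^{(p+2)\ell_j}$$
embeddings there. The letter $\mathtt d$ has at most $K^D$ positions. Multiplying these bounds, the count is at most
$$\Psi\cdot K^D\cdot A^{\,6D\gamma\ +\ 2\sum_{j<p}(p+2-j)\ell_j\ -\ \ell_p/2}.$$
Each of the three surplus factors is at most $A^{\ell_p/10}$, because
$$K^D\le A^{\ell_1/10},\qquad 6D\gamma=36DKY\le\frac{\ell_1}{10},\qquad 2\ell_p\sum_{i\ge1}\frac{i+2}{100^i}\le\frac{\ell_p}{10}.$$
So the count is at most $\Psi A^{-\ell_p/5}$. Summing over the $2D$ choices of $x$ gives at most $2D\,\Psi A^{-\ell_1/5}\le\Psi/100$. ∎

### Proof of Theorem 5.3

We use the lower bound for the Index problem [6]. If Alice holds $n$ bits and sends one message from which Bob recovers any bit of his choice with probability at least $2/3$, then the message has $\Omega(n)$ bits, even with shared randomness.

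*Parameters.* Identify $\mathtt a,\mathtt b$ with the two arcs of an edge of $H$, and $\mathtt c,\mathtt d$ with the two arcs of an adjacent edge. Let the word $\chi$ list one arc of every other edge.

Take $D=\lceil\sqrt{\log S}\rceil$ in Section 5.2, so that $K^D\ge S$. For $c$ small enough we have $K\le\ell$, and $|u_v|=K^{O(\log^*K)}\le\sqrt\ell$. Hence $L=\ell-|u_v|-|\chi|$ is at least $\ell/2$. Put
$$n_0=3K\ell_DA^D+|\chi|=S^{O(1)},\qquad\Lambda=\ell\,n_0^{500}.$$

*Addresses.* Consider the words of length $L$ over $\{\mathtt a,\mathtt b,\mathtt c\}$ that start with $\mathtt{abc}$, end with $\mathtt c$, and have distinct adjacent letters. There are at least $2^{L-5}$ of them. Each shares a subsequence of length at least $0.99L$ with at most
$$\binom L{\lfloor L/100\rfloor}^2\,3^{L/100}\le2^{L/5}$$
of them. Since $N\le2^{L/2}$, a greedy choice gives words $\alpha_1,\dots,\alpha_N$ such that common subsequences of any two are shorter than $0.99L$. Let $\bar\alpha_h$ repeat each letter of $\alpha_h$ exactly $\Lambda$ times.

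*The network.* Alice splits $NK^D$ bits into vectors $\beta^1,\dots,\beta^N$. She takes $N$ disjoint copies of $H$. On copy $h$ she places temporal edges whose arcs, in order of time, spell
$$w_h=\bar\alpha_h\,W(\beta^h)\,\chi.$$
The total number of edges is at most $N\ell^2n_0^{501}$, which is at most $N\ell^2S^{1/c}$ for $c$ small enough. The timestamps are $1,2,\dots$, and $\delta$ exceeds this bound. So there are exactly $N$ active pairs. Alice sends a summary of this network.

To read $\beta^h_v$, Bob queries the motif $M\in\mathcal M(H,\ell)$ given by $x=\alpha_hu_v\chi$. An instance of $M$ lies in one component, and it determines an automorphism of $H$. Therefore
$$C_M=\sum_{h'=1}^N\ \sum_{\pi\in\mathrm{Aut}(H)}\binom{w_{h'}}{\pi(x)}.$$

*The main term.* Let $h'=h$ and $\pi=\mathrm{id}$. The word $\chi$ has a unique embedding. Adjacent letters among the first $L+1$ letters of $x$ are distinct, and $\bar\alpha_h$ has only $L$ runs. So $u_v$ must be placed in $W(\beta^h)$.

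The word $\alpha_h$ has $\Lambda^L$ embeddings in $\bar\alpha_h$. In all of $w_h$ it has at most
$$\sum_i\binom Li\Lambda^in_0^{L-i}=(\Lambda+n_0)^L\le3\Lambda^L.$$
The main term thus lies between $\Lambda^L\binom{W(\beta^h)}{u_v}$ and three times this value.

*The other terms.* We claim that in every other term, fewer than $0.99L$ letters are placed in $\bar\alpha_{h'}$.

If $\pi$ does not preserve the set $\{\mathtt a,\mathtt b,\mathtt c\}$, then one of the first three letters of $\pi(x)$ does not occur in $\bar\alpha_{h'}$. At most two letters are then placed there.

If $\pi$ preserves this set, it preserves the pair of opposite arcs $\{\mathtt a,\mathtt b\}$ and fixes $\mathtt c$. As the two edges share a node, it fixes all of $\mathtt a,\mathtt b,\mathtt c,\mathtt d$. A nonzero term then requires $\pi(\chi)=\chi$, so $\pi=\mathrm{id}$. Hence $h'\ne h$, and the claim follows from the choice of the addresses.

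In both cases the letters placed in $\bar\alpha_{h'}$ occupy distinct runs. Each other term is therefore at most $2^L\Lambda^{0.99L}n_0^{2L}$. For large $\ell$ there are at most $N|\mathrm{Aut}(H)|\le2^L$ terms. Since $\Lambda^{0.01}\ge n_0^5\ge4n_0^2$, their sum is at most $\Lambda^L$.

*Conclusion.* By Lemma 5.2,
$$\beta^h_v=1\ \Rightarrow\ C_M\ge\Lambda^L\Psi,\qquad\beta^h_v=0\ \Rightarrow\ C_M\le\Lambda^L\Big(\frac{3\Psi}{100}+1\Big)\le\frac{\Lambda^L\Psi}{10}.$$
An estimate with relative error $1/2$ distinguishes the two cases. The summary therefore solves Index on $NK^D\ge NS$ bits, and has $\Omega(NS)$ bits. ∎
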